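# NEWTON BRACKETING FOR CONVEX FUNCTIONS WITH FEW SMALL HESSIAN EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic first-order method is given for bracketing the minimum of a convex function $f:\mathbb R^n\to\mathbb R$, starting from an initial bracket and from balls inside and around an initial level set. Its brackets are valid for every convex $f$. Suppose that at each point the Hessian has condition number at most $\kappa$ once its $k$ smallest eigenvalues are left out.  Then accuracy $\epsilon$ takes $O(\kappa(k+1)^2\ell(k+\ell))$ evaluations, where $\ell$ is logarithmic in $1/\epsilon$ and in the initial data. The bound does not involve $n$. The omitted eigenvalues may vanish, and their eigenvectors may vary from point to point. If the other eigenvalues lie in a known interval $[\mu,\kappa\mu]$, the factor $\kappa$ improves to $\sqrt\kappa$. If the minimum value is also known, the bound becomes $O(\sqrt\kappa(k+1)^3\ell)$, which for fixed $k$ is optimal among deterministic methods in high dimension and at high accuracy. The method is applied to Fermat–Weber problems whose sites are bounded convex sets of low dimension.

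*Key words and phrases.* Newton bracketing, oracle complexity, outlying eigenvalues, variable metric, Fermat–Weber location problem.

## 1. Introduction

The Newton Bracketing (NB) method of Levin and Ben-Israel [11] minimizes a convex function by narrowing a *bracket* $[L,U]$ around its minimum value $f_{\min}$. They give validity results in two situations: one variable, and many variables with a well-conditioned Hessian. They also observe, for Fermat–Weber problems, iteration counts that do not grow with the dimension. Long and narrow level sets are the obstacle, and there the lower bounds can be false.

We show that what makes such level sets hard is the *number* of long directions. Their lengths enter only through a logarithm, and the dimension does not enter at all. Let $\lambda_1(x)\le\dots\le\lambda_n(x)$ be the eigenvalues of $\nabla^2f(x)$. Our hypothesis is

$$\lambda_n(x)\le\kappa\,\lambda_{k+1}(x)\quad\text{for all }x. \tag{1}$$

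It allows $\lambda_1(x),\dots,\lambda_k(x)$ to vanish. The eigenvectors and the scale $\lambda_n(x)$ may depend on $x$, and the Hessian need not be Lipschitz. A limiting form of (1) covers nonsmooth functions such as sums of distances.

For quadratics it is classical that conjugate gradients need about $(k+1)\sqrt\kappa$ steps, up to logarithms [1]. The proof uses polynomials in one fixed matrix. We show that the phenomenon persists for all convex functions, with a larger power of $k$. Two geometric facts replace the polynomials:

- under (1), if a level set contains a $(2k+1)$-dimensional disc of radius $s$, then the level set at twice the height above $f_{\min}$ contains a full ball of radius of order $s/\sqrt\kappa$;
- Newton steps from a suitable distant point either reach a distant part of the level set, or double the depth of a known cut.

An *evaluation* returns the value of $f$ and one subgradient, and arithmetic is exact. Write $\operatorname{lev}(\beta)=\{x:f(x)\le\beta\}$, and $B(x,r)$ for a closed Euclidean ball. The input is a point $x^0$ and numbers $L^0<U^0$ and $0<r\le R$ with

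$$L^0\le f_{\min},\qquad f(x^0)\le U^0,\qquad B(x^0,r)\subset\operatorname{lev}(2U^0-L^0)\subset B(x^0,R). \tag{2}$$

For a tolerance $0<\epsilon<U^0-L^0$, these data enter the bounds only through

$$\ell:=\log_2\frac{2R\,(U^0-L^0)}{r\,\epsilon}. \tag{3}$$

All constants implied by $O(\cdot)$ are absolute.

We know of no earlier bound for the class (1) with $k\ge1$ that is both independent of $n$ and polylogarithmic in $1/\epsilon$. The nearest results are the following.

- General convex functions: cutting planes need on the order of $n\log(1/\epsilon)$ evaluations, and the dimension-free rates are polynomial in $1/\epsilon$ [13], [14].
- Growth conditions: the rates in [3], [8] depend on growth constants, which (1) does not control.
- Fixed subspaces: a known block of few difficult variables [6], non-interacting components [9], and gradients near one low-dimensional subspace [5].
- The Fermat–Weber problem: the interior point method of [2] exploits the single bad direction of its Hessian.

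The method is described in § 2, and § 3 proves it valid for every convex function (Theorem 1). The main bound is Theorem 2 in § 4. The accelerated bound and a lower bound are Theorems 3–4 in § 5. Location problems are treated in § 6.

## 2. The bracketing method

Fix an integer $1\le m\le n$ and put $\rho:=32m$. Besides the bracket $[L,U]$, of length $\Delta:=U-L$, the method keeps a point $x$ and an $m$-dimensional ellipsoid

$$E=\{c+G^{1/2}a:\ \|a\|\le1\},\qquad G\succeq0,\quad\operatorname{rank}G=m.$$

These will satisfy

$$L\le f_{\min},\qquad f(x)\le U,\qquad E\subset\operatorname{lev}(U+\Delta). \tag{4}$$

Initially $x=x^0$, and $E$ is any $m$-dimensional disc of radius $r$ centered at $x^0$.

Let $s$ be the smallest of the $m$ semi-axes of $E$, and $V$ their product. The ellipsoid defines a metric on all of $\mathbb R^n$:

$$A:=G+s^2I,\qquad [u,v]:=u^TA^{-1}v,\qquad |u|:=[u,u]^{1/2}.$$

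A *probe* at $y$ with threshold $\beta$ returns one of two answers:

- the true statement $f(y)\le\beta+\Delta/16$, or
- an affine function $T\le f$ with $T(y)>\beta$.

One evaluation gives a probe, with $T$ the tangent at $y$. The slack $\Delta/16$ is needed only in § 5.

**Algorithm 1** (A Newton run from $p$ at level $\gamma\le U$)**.** Set $z:=p$ and repeat:

1. Probe at $y:=(7z+c)/8$ with threshold $\beta:=(7\gamma+U+2\Delta)/8$.
2. If the answer is $f(y)\le\beta+\Delta/16$, stop. The run *lands* at $y$.
3. Otherwise let $g:=\nabla T$ and take the directional Newton step

$$z:=z-\frac{T(z)-\gamma}{g^TAg}\,Ag. \tag{5}$$

We write $P$ for the sum of the squared $|\cdot|$-lengths of the steps taken so far in a run.

If $f(q)\le U+\Delta$ and $|q-c|\ge\rho$, a *stretch toward* $q$ is the update

$$u:=4\,\frac{q-c}{|q-c|},\qquad c':=c+u,\qquad \hat G:=\Big(1-\frac1{4m}\Big)^2G+uu^T, \tag{6}$$

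with $G'$ obtained from $\hat G$ by keeping its $m$ largest eigenvalues and setting the others to zero.

The *depth* of a closed set $H$ is $\delta:=\min\{|w-c|:w\in H\}$, with $\delta=\infty$ if $H=\emptyset$. It always refers to the current $c$ and $A$.

**Algorithm 2** (The general iteration, performed while $U-L>\epsilon$)**.** Set $M:=U-\Delta/2$ and $H:=\mathbb R^n$. Until Case 1 or Case 2 occurs, execute the first of the following lines that applies.

1. **If** $H\cap B(x^0,R)=\emptyset$: *Case 2.* Set $L:=M$.
2. **If** $|x-c|\ge\rho$: stretch toward $x$.
3. **If** $\delta<5\rho$: do a Newton run from $c$ at level $M$, until it lands or $P\ge25\rho^2$.
   - If it lands at $y$: *Case 1.* Set $x:=y$ and $U:=U-\Delta/8$.
   - Otherwise set $H:=\{w:\ 2[z-c,w-c]\ge P+|z-c|^2\}$.
4. **Else** write $H=\{w:[e,w-c]\ge\delta\}$ with $|e|=1$. Do a Newton run from $c+4\rho e$ at level $U$, until it lands at some $y$.
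   - If $|y-c|\ge\rho$, stretch toward $y$.
   - Otherwise set $H:=\{w:\ [z-c,w-c]\ge4\rho(\delta-2\rho)\}$. We call this a *doubling*.

End the iteration by setting $E:=\frac34x+\frac14E$.

**Notes.**

- If $g=0$ in Algorithm 1, then $f>\beta>\gamma$ everywhere. This is impossible in Line 4. In Line 3 we end the run and set $H:=\emptyset$.
- If $G$ is stored by its eigenvalues and eigenvectors, the memory and the work per Newton step are $O(nm)$. A stretch takes $O(nm^2)$ operations and one symmetric eigenproblem of order $m+1$.
- The two cases follow [11] and the level methods [10], and (5) is Polyak's step [15] in a variable metric. Changing the metric goes back to Shor [16]. Line 4 is related to the improvement and rescaling phases of Dunagan and Vempala [4], and the use of $V$ to the maximal-volume principle [7].

## 3. Arbitrary convex functions

**Lemma 1.** Assume (4), and consider a Newton run from $p$ at level $\gamma$.

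(a) For every $w\in\operatorname{lev}(\gamma)$ we have $|z-w|^2\le|p-w|^2-P$.

(b) If $\sigma>0$ is such that

$$f(w)\le U+2\Delta\quad\text{whenever }|w-c|\le\frac1{2\sigma}, \tag{7}$$

then every step has length greater than $1/(14\sigma)$.

*Proof.* Before a step, $7T(z)+T(c)=8T(y)>8\beta$, that is,

$$7\,(T(z)-\gamma)>U+2\Delta-T(c). \tag{8}$$

The right side is positive, because $T(c)\le f(c)\le U+\Delta$. Hence (5) is the $|\cdot|$-projection onto the halfspace $\{T\le\gamma\}$, which contains $\operatorname{lev}(\gamma)$. Each projection lowers $|z-w|^2$ by at least the squared length of the step. This gives (a).

Maximizing $T$ over the ball in (7) gives $T(c)+(g^TAg)^{1/2}/(2\sigma)\le U+2\Delta$. The step has length $(T(z)-\gamma)/(g^TAg)^{1/2}$, so (b) follows from (8). □

**Lemma 2.** A stretch preserves (4), and satisfies

$$V'\ge2V,\qquad s'\ge\Big(1-\frac1{4m}\Big)s,\qquad\delta'\ge\frac{\delta-4}{8}.$$

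*Proof.* Let $\tau=1/(4m)$. The segment $J$ from $c$ to $c+8mu$ has length $\rho$, so it lies between $c$ and $q$. By convexity, $\operatorname{lev}(U+\Delta)$ contains

$$(1-\tau)E+\tau J=\{c'+(1-\tau)G^{1/2}a+tu:\ \|a\|\le1,\ -1\le t\le1\}.$$

This set contains the ellipsoid with center $c'$ and matrix $\hat G$, and therefore contains $E'$.

Split $u=u_1+u_2$, with $u_1$ in the range of $G$ and $u_2$ in its kernel. With $G^+$ the pseudoinverse,

$$16=|u|^2\le u_1^TG^+u_1+\|u_2\|^2/s^2. \tag{9}$$

Let $\Pi$ be the product of the $m$ largest eigenvalues of $G+uu^T$. Compressing this matrix to the range of $G$ gives $\Pi\ge V^2(1+u_1^TG^+u_1)$. If $u_2\ne0$, the matrix has $m+1$ positive eigenvalues, with product $V^2\|u_2\|^2$. The least of them is at most $s^2$ by interlacing, so $\Pi\ge V^2\|u_2\|^2/s^2$. By (9), $\Pi\ge8V^2$.

Since $\hat G\succeq(1-\tau)^2(G+uu^T)$ and $(1-\tau)^{2m}\ge\frac12$, we get $V'\ge2V$ and $s'\ge(1-\tau)s$.

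Finally, $uu^T\preceq16A$, so $G'\preceq\hat G\preceq17A$. The $m$th largest eigenvalue of $A$ is $2s^2$, so $s'^2\le34s^2$ and $A'\preceq51A$. Thus the new norm is at least $\frac18$ of the old one. As $|c'-c|=4$, the bound on $\delta'$ follows. □

**Theorem 1.** Let $f:\mathbb R^n\to\mathbb R$ be convex, assume (2), and let $1\le m\le n$. Algorithm 2 maintains (4), and it stops after $O(\ell(m+\ell))$ Newton runs, each of them finite. If $L^0\ge f_{\min}-\epsilon/2$, it stops after $O(m\ell)$ runs. A run for which (7) holds uses at most $(70\sigma\rho)^2+1$ probes.

*Proof.* **Validity.** Since $U$ never rises and $L$ never falls, $\operatorname{lev}(U+\Delta)\subset B(x^0,R)$ throughout.

We check that $\operatorname{lev}(M)\subset H$ during an iteration. Let $w\in\operatorname{lev}(M)$, and place the origin at $c$. In Line 3, Lemma 1(a) gives $2[z,w]\ge P+|z|^2$. In Line 4 we have $w\in\operatorname{lev}(U)$ and $[e,w]\ge\delta$. Lemma 1(a) with $p=4\rho e$ then gives

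$$2[z,w]\ge2[p,w]-|p|^2\ge8\rho\delta-16\rho^2.$$

In both lines $w$ belongs to the new $H$. Hence Case 2 implies $\operatorname{lev}(M)=\emptyset$, and $M$ is a correct lower bound.

A landing at level $M$ gives $f(y)\le U-3\Delta/16+\Delta/16$, so Case 1 is correct. A landing at level $U$ gives $f(y)\le U+5\Delta/16$, so the stretch in Line 4 is permitted.

Let $U'$ and $\Delta'\in\{7\Delta/8,\Delta/2\}$ be the values at the end of the iteration. On the contracted ellipsoid,

$$f\le U'+\tfrac14(U+\Delta-U')\le U'+\tfrac9{32}\Delta\le U'+\Delta'.$$

Thus (4) is maintained.

**Length of a run.** In Line 3 the run continues only while $P<25\rho^2$. In Line 4 we have $|x-c|<\rho$, and Lemma 1(a) with $w=x$ gives $P\le25\rho^2$. Lemma 1(b) now bounds the number of probes. Since $f$ is continuous and $f(c)\le U+\Delta$, (7) holds for some $\sigma$ in each run. So each run is finite.

**Number of stretches.** The remaining estimates apply to any finite part of the computation, and so they also prove termination. Each iteration multiplies $\Delta$ by at most $7/8$, so the number $j$ of iterations is $O(\ell)$. Let $S$ be the number of stretches. Since $E\subset B(x^0,R)$, Lemma 2 gives

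$$r^m\,2^S\,4^{-mj}\le V\le R^m.$$

Hence $S=O(m\ell)$. Also $s\ge r\,(3/4)^{S/m}4^{-j}$, so $\log_2(2R/s)=O(\ell)$ at all times.

**Number of runs.** Consider an iteration with $S_0$ stretches. A run in Line 3 that does not land produces depth

$$\frac{P+|z-c|^2}{2|z-c|}\ge\sqrt P\ge5\rho.$$

In a doubling, $|z-c|=\frac87|y-c|<\frac87\rho$ and $\delta\ge5\rho$, so the new depth is at least $\frac72(\delta-2\rho)\ge2\delta$.

Only a stretch can therefore lower the depth. Hence Line 3 is executed at most $S_0+1$ times. At most $S_0$ runs in Line 4 end in a stretch, and it remains to count the doublings.

Let $\Psi:=\log_2\max\{1,\delta/(5\rho)\}$, which starts at $0$. A doubling raises $\Psi$ by at least $1$, and Line 3 does not lower it. A stretch lowers it by at most $4$, since $(\delta-4)/8\ge\delta/16$ when $\delta\ge5\rho$. So at any moment there have been at most $4S_0+\Psi$ doublings.

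If the iteration ends in Case 1, then $\Psi=0$ at its last run, and there are at most $4S_0$ doublings. In general, whenever Line 1 does not apply, $H$ meets $B(x^0,R)$ and so $\delta\le2R/s$. This gives at most $4S_0+O(\ell)$ doublings.

Summing over the iterations gives $O(m\ell)$ runs, plus $O(\ell)$ for each occurrence of Case 2. If $L^0\ge f_{\min}-\epsilon/2$, then $M=L+\Delta/2>f_{\min}$ in every iteration, and Case 2 never occurs. □

## 4. Convex functions with few small eigenvalues

It remains to obtain (7) with $\sigma$ independent of $n$. We use an averaged form of (1), because it is preserved by sums.

**Definition 1.** Let $1\le m\le n$ and $K\ge1$. The class $\mathcal C(m,K)$ is the closure, under uniform convergence on compact sets, of the convex $C^2$ functions on $\mathbb R^n$ with

$$\lambda_n(x)\le K\,\frac{\lambda_1(x)+\dots+\lambda_m(x)}{m}\quad\text{for all }x. \tag{10}$$

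If $2k+1\le n$, then (1) implies (10) with $m=2k+1$ and $K=2\kappa$.

The sum $\lambda_1+\dots+\lambda_m$ is the least trace of a compression to an $m$-dimensional subspace, so it is a concave function of the matrix. The positive semidefinite matrices satisfying (10) therefore form a closed convex cone, and $\mathcal C(m,K)$ is closed under nonnegative combinations. By mollification, it contains every convex function with a locally Lipschitz gradient that satisfies (10) almost everywhere.

**Lemma 3.** Let $f\in\mathcal C(m,K)$, and let $\mathcal D$ be an $m$-dimensional disc with center $c$ and radius $s$. Then

$$f(c+v)+f(c-v)\le2\max_{\mathcal D}f\qquad\text{for all }v\in\mathbb R^n\text{ with }\|v\|\le\frac{s}{2\sqrt K}. \tag{11}$$

*Proof.* Inequality (11) passes to limits, so let $f$ be $C^2$ and satisfy (10). We use a spherical version of the interpolation familiar from Gaussian comparison inequalities.

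Let the orthonormal columns of the $n\times m$ matrix $Z$ span the directions of $\mathcal D$. Let $e$ be any Euclidean unit vector, and put $b=s\sqrt{m/K}$. For $(\xi,\xi_0)$ uniform on the unit sphere of $\mathbb R^m\times\mathbb R$, define

$$\psi(\theta)=\mathbb E\,f\big(c+s\cos\theta\,Z\xi+b\sin\theta\,\xi_0e\big),\qquad0\le\theta\le\pi/2.$$

For a $C^1$ function $\phi$ on $\mathbb R^{m+1}$, the divergence theorem gives $\mathbb E_{\rm sphere}[\xi_i\phi]=\mathbb E_{\rm ball}[\partial_i\phi]/(m+1)$, both means being uniform. Differentiating $\psi$ and applying this identity in each coordinate,

$$\psi'(\theta)=\frac{\sin\theta\cos\theta}{m+1}\ \mathbb E_{\rm ball}\Big[b^2\,e^T\nabla^2f\,e-s^2\operatorname{tr}(Z^T\nabla^2f\,Z)\Big].$$

The two Hessians are taken at the same point. By (10) the trace is at least $m\lambda_n/K$, so $\psi'\le0$. Therefore

$$\mathbb E\,f(c+b\xi_0e)=\psi(\pi/2)\le\psi(0)\le\max_{\mathcal D}f.$$

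The function $\chi(t)=\frac12(f(c+te)+f(c-te))$ is convex and even, hence nondecreasing for $t\ge0$. By symmetry and Jensen's inequality, the left side above is at least $\chi(b\,\mathbb E|\xi_0|)$.

Writing a standard Gaussian vector as its length times its direction shows that $\mathbb E|\xi_0|\ge\sqrt{2/(\pi(m+1))}$. Hence $b\,\mathbb E|\xi_0|\ge s/\sqrt{\pi K}\ge s/(2\sqrt K)$, which proves (11). □

**Theorem 2.** Assume (2). Let $f\in\mathcal C(m,K)$, or let $f$ be any convex function and take $m=n$, $K=1$. Then Algorithm 2 finds $x,L,U$ with $L\le f_{\min}\le f(x)\le U$ and $U-L\le\epsilon$ in

$$O\big(Km^2\,\ell\,(m+\ell)\big)$$

evaluations. If $L^0\ge f_{\min}-\epsilon/2$, it needs $O(Km^3\ell)$.

In particular, if a convex $C^2$ function satisfies (1), then $m=\min\{2k+1,n\}$ gives the respective bounds

$$O\big(\kappa(k+1)^2\,\ell\,(k+\ell)\big)\qquad\text{and}\qquad O\big(\kappa(k+1)^3\ell\big).$$

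*Proof.* Put $\sigma=2\sqrt K$. The ellipsoid $E$ contains an $m$-dimensional disc of radius $s$ centered at $c$. Inequality (11) holds for this disc, by Lemma 3 or, if $m=n$, trivially. By (4),

$$f(c+v)\le2(U+\Delta)-L=U+3\Delta\qquad\text{for }\|v\|\le s/\sigma.$$

Let $|w-c|\le1/(2\sigma)$. Put $a=G^{1/2}A^{-1}(w-c)$ and $b=sA^{-1}(w-c)$. Then

$$w-c=G^{1/2}a+sb,\qquad\|a\|^2+\|b\|^2=|w-c|^2.$$

Thus $w$ is the midpoint of $c+2G^{1/2}a\in E$ and $c+2sb\in B(c,s/\sigma)$, and so $f(w)\le U+2\Delta$. Hence (7) holds in every run, and Theorem 1 applies with $O(Km^2)$ evaluations per run. □

**Remark 1.** The algorithm does not use $K$. Nor must $m$ be known, since validity does not depend on it and the classes $\mathcal C(m,K)$ increase with $m$. One can interleave copies with $m=1,2,4,\dots,n$, giving the $i$th copy a share of the evaluations proportional to $i^{-2}$. This costs a factor $O(\log^2(2m))$.

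## 5. Uniform bounds on the eigenvalues

In this section $f$ is convex and $C^2$, it has a minimizer $x^*$, and

$$0<\mu\le\lambda_{k+1}(x)\le\lambda_n(x)\le\Lambda\ \text{ for all }x,\qquad\|x^0-x^*\|\le D. \tag{12}$$

Put $\kappa=\Lambda/\mu$. The level sets may now be unbounded. As in [12], we apply the variable metric method to a Moreau envelope, evaluated inexactly.

**Theorem 3.** Assume (12), with $k,\mu,\Lambda,D$ given. Let $0<\epsilon<\Lambda D^2$ and $\ell=\log_2(2\kappa\Lambda D^2/\epsilon)$. A deterministic method finds a bracket $[L,U]$ of length at most $\epsilon$, and a point of value at most $U$, in

$$O\big(\sqrt\kappa\,(k+1)^2\,\ell\,(k+\ell)\big)$$

evaluations. If $f_{\min}$ is given, $O(\sqrt\kappa\,(k+1)^3\ell)$ evaluations suffice.

*Proof.* Define

$$\tilde f(u)=f(u)+\frac{\epsilon}{2D^2}\|u-x^0\|^2,\qquad F(y)=\min_u\Big\{\tilde f(u)+\frac\mu2\|u-y\|^2\Big\}.$$

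Then $\nabla\tilde f$ is $2\Lambda$-Lipschitz, and $f_{\min}\le F_{\min}\le f_{\min}+\epsilon/2$. By the inverse function theorem $F$ is $C^2$. The eigenvalues of $\nabla^2F(y)$ are $\mu\lambda/(\mu+\lambda)$, where $\lambda$ runs over those of $\nabla^2\tilde f$ at the minimizing $u$. So $\nabla F$ is $\mu$-Lipschitz, and $F$ satisfies (1) with $2$ in place of $\kappa$.

**Initial data.** Take $L^0=f_{\min}$ if it is given, and $L^0=f(x^0)-\Lambda D^2$ otherwise. Put $U^0=L^0+\Lambda D^2$. Since $f(x^0)-f_{\min}\le\Lambda D^2/2$, we have $L^0\le f_{\min}$ and $F(x^0)\le f(x^0)\le U^0$.

As $\|\nabla f(x^0)\|\le\Lambda D$, on $B(x^0,D/2)$ we have $F\le\tilde f\le f(x^0)+\frac34\Lambda D^2$. Also

$$F(y)\ge f_{\min}+\frac{\|y-x^0\|^2}{2(1/\mu+D^2/\epsilon)}.$$

Hence $F$ satisfies (2) with $r=D/2$ and $R=2D(\kappa+\Lambda D^2/\epsilon)^{1/2}$, and the quantity (3) is $O(\ell)$.

If $f_{\min}$ is given, run Algorithm 2 on $F$ with tolerance $\epsilon$. Then Case 2 never occurs. Otherwise use tolerance $\epsilon/2$, and subtract $\epsilon/2$ from the final $L$. The proof of Theorem 2 counts probes. So it suffices to carry out a probe of $F$ with $O(\sqrt\kappa)$ evaluations of $f$, and to supply with each landing a point of correspondingly small value.

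**A probe at $y$.** We use the accelerated scheme of [14], [17]. Put $q(u)=\frac\mu2\|u-y\|^2$, $\phi=\tilde f+q$, $a_i=i/(4\Lambda)$ and $b_i=a_1+\dots+a_i$, with $b_0=0$. Starting from $u_0=v_0=y$, let $T_i$ be the tangent of $\tilde f$ at $y_i=(b_{i-1}u_{i-1}+a_iv_{i-1})/b_i$, and set

$$\Gamma_i(u)=\tfrac12\|u-y\|^2+\sum_{j\le i}a_j(T_j+q)(u),\qquad v_i=\arg\min\Gamma_i,\qquad u_i=\frac{b_{i-1}u_{i-1}+a_iv_i}{b_i}.$$

Then $b_i\phi(u_i)\le\min\Gamma_i$. Indeed, by induction, the strong convexity of $\Gamma_{i-1}$, and $b_i/a_i^2\ge2\Lambda$,

$$\begin{aligned}\min\Gamma_i&\ge b_{i-1}\phi(u_{i-1})+\tfrac12\|v_i-v_{i-1}\|^2+a_i(T_i+q)(v_i)\\&\ge b_i(T_i+q)(u_i)+\frac{b_i^2}{2a_i^2}\|u_i-y_i\|^2\ \ge\ b_i\phi(u_i).\end{aligned}$$

Stop at $t=\lceil20\sqrt\kappa\rceil$, so that $\nu:=1/b_t\le\mu/48$. Let $h=\nu\sum_{i\le t}a_iT_i$ and $g=\nabla h$. Since $h\le\tilde f$, the affine function $T=h-\|g\|^2/(2\mu)$ satisfies $T\le F$. If $T(y)>\beta$, return $T$.

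Suppose instead that $T(y)\le\beta$, and put $\eta=\phi(u_t)-T(y)\ge F(y)-T(y)$. The inequality just proved reads $\phi(u_t)\le h(y)-\|g\|^2/(2(\mu+\nu))$, so

$$\eta\le\frac{\|g\|^2}{96\mu}.$$

The functions $F-T$ and $F-L$ are nonnegative and have $\mu$-Lipschitz gradients. Since $\beta-L\le\frac54\Delta$, it follows that

$$\|\nabla F(y)-g\|^2\le2\mu\eta,\qquad\|\nabla F(y)\|^2\le2\mu\big(\eta+\tfrac54\Delta\big).$$

Thus $\|g\|^2\le\mu(8\eta+5\Delta)$, and $\eta\le5\Delta/88<\Delta/16$. Both $F(y)$ and $f(u_t)$ are at most $\phi(u_t)\le\beta+\Delta/16$. This is the other answer of the probe, and $u_t$ is the required point. □

The product of $k$, $\sqrt\kappa$ and one logarithm cannot be avoided, even for quadratics. The proof adapts the tridiagonal example and the resisting oracle of [13], [14], where the case $k=0$ is treated.

**Theorem 4.** Let $k\ge1$, $\kappa\ge64$ and $Q:=\Lambda D^2/\epsilon\ge(k^2\kappa)^4$. Put $N=k\lfloor\sqrt\kappa\,(\ln Q)/32\rfloor$, and let $n\ge2N$. For every deterministic method using fewer than $N$ evaluations, there is a convex quadratic satisfying (12), with $f_{\min}=0$, on which the output has value greater than $\epsilon$.

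*Proof.* By translation and scaling, take $x^0=0$, $\Lambda=16$ and $\epsilon=1/(4N)$. Then $D^2=Q/(64N)$. Put $\omega=8/\sqrt\kappa\le1$ and $J=N/k$.

Divide $\{1,\dots,N\}$ into $k$ consecutive blocks of length $J$. Set $q_i=e^{\omega}$ in the odd blocks and $q_i=e^{-\omega}$ in the even ones. With $z_0:=1$, define

$$\phi(z)=\tfrac12\sum_{i=1}^N(z_i-q_iz_{i-1})^2.$$

Its minimum $0$ is attained at $w_i=q_1\cdots q_i\in[1,e^{\omega J}]\subset[1,Q^{1/4}]$. Since $t^2\le e^t$ for $t\ge0$,

$$64N^2\le k^2\kappa\,\big(\tfrac14\ln Q\big)^2\le\sqrt Q,\qquad\text{so}\qquad\|w\|^2\le N\sqrt Q\le D^2.$$

The Hessian of $\phi$ has norm at most $(1+e^\omega)^2<16$. Its quadratic form is the sum of squares above, taken with $z_0=0$. Restrict this form to the subspace $z_J=z_{2J}=\dots=z_{kJ}=0$, of codimension $k$. Within each block the vectors $(z_i)$ and $(z_{i-1})$ then have equal norms. By the triangle inequality the form is at least $(1-e^{-\omega})^2\|z\|^2\ge\frac14\omega^2\|z\|^2$. Hence $\lambda_{k+1}\ge16/\kappa$.

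If $z_N=0$, then the numbers $z_i/w_i-z_{i-1}/w_{i-1}$, with $z_0=w_0=1$, add up to $-1$. Since $w_i\ge1$, the Cauchy–Schwarz inequality gives $\phi(z)\ge1/(2N)>\epsilon$.

For orthonormal $u_1,\dots,u_N\in\mathbb R^n$, put $z_i=u_i^Tx$ and $f(x)=\phi(z)+8(\|x\|^2-\|z\|^2)$. This function satisfies (12). We may assume that the method makes $N-1$ queries, and we count its output as the $N$th.

After the $j$th query, choose $u_j$ orthogonal to the first $j$ queries and to $u_1,\dots,u_{j-1}$. This is possible because $n\ge2N$. The $j$th query then has $z_i=0$ for all $i\ge j$, so its answer depends only on $u_1,\dots,u_j$ and is consistent with the later choices. The output has $z_N=0$. □

## 6. The Fermat–Weber location problem

Let $C_1,\dots,C_N\subset\mathbb R^n$ be nonempty closed convex sets of dimension at most $p$. Given weights $w_i>0$ with sum $W$, we minimize

$$f(x)=\sum_{i=1}^Nw_i\operatorname{dist}(x,C_i). \tag{13}$$

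The classical problem is $p=0$, and $p=1$ allows segments. An evaluation takes one projection onto each set.

**Theorem 5.** Let $0<\epsilon<1$, $\ell=\log_2(6/\epsilon)$ and $m=\min\{2p+2,n\}$.

(a) If all the $C_i$ lie in a given ball $B(x^0,D)$, then Algorithm 2 brackets the minimum of (13) to within $\epsilon WD$ in $O((p+1)^2\ell(p+\ell))$ evaluations.

(b) If $p=0$, then $O(\ell^2)$ evaluations give a bracket of length at most $2\epsilon f_{\min}$, for all sites and weights.

*Proof.* If $m=n$, Theorem 2 applies directly. Otherwise $m=2p+2$, and we claim that $f\in\mathcal C(m,2)$. It is enough to treat one distance $d=\operatorname{dist}(\cdot,C)$.

Let $\pi$ be the projection onto $C$, so that $\nabla(d^2/2)=x-\pi(x)$. Almost everywhere the Jacobian $J$ of $\pi$ exists and is symmetric, with $0\preceq J\preceq I$ and rank at most $p$. The convex function $d_\eta=(d^2+\eta^2)^{1/2}$ has a Lipschitz gradient $v$, with $\|v\|\le1$, and

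$$\nabla^2d_\eta=\frac{I-J-vv^T}{d_\eta}\quad\text{almost everywhere}.$$

Thus $\lambda_n\le1/d_\eta$, while $\lambda_1+\dots+\lambda_m\ge(m-p-1)/d_\eta=m/(2d_\eta)$. So $d_\eta\in\mathcal C(m,2)$, and letting $\eta\to0$ proves the claim.

In (a), $f(x)$ differs from $W\|x-x^0\|$ by at most $WD$. Hence (2) holds with $L^0=0$, $U^0=WD$, $r=D$ and $R=3D$. Apply Theorem 2 with tolerance $\epsilon WD$.

In (b), let $x^0$ be the weighted mean of the sites and put $D=f(x^0)/W$, which we may assume positive. The same estimate of $f(x)$ holds by the triangle inequality. For a minimizer $x^*$ we have $W\|x^0-x^*\|\le f_{\min}$, and so $WD=f(x^0)\le2f_{\min}$. □

**Notes.**

- The counts do not depend on $N$, on $n$, or on the configuration. They cover the two-point problem that is the worst case for the NB method [11, Example 5].
- In (b) the total work is $O(Nn\ell^2)$, counting an eigenproblem of order $3$ as one operation. The randomized method of [2] takes $O(Nn\log^3(1/\epsilon))$.

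## 7. Conclusions and suggestions for further research

(a) A bounded number of small Hessian eigenvalues costs only logarithmic factors in convex minimization, as it does for quadratics. In the range of Theorem 4, and with $f_{\min}$ known, Theorems 3 and 4 differ by a factor $O(k^2)$. We have not determined the correct power of $k$.

(b) When $f_{\min}$ is unknown, our bounds contain $\ell^2$, because each occurrence of Case 2 is certified separately. It is open whether a single logarithm suffices.

(c) We obtain $\sqrt\kappa$ only under the uniform bounds (12). Whether it can be had under the pointwise condition (1) is also open.

(d) Unlike the NB method, Algorithm 2 needs the radii in (2). Its worst-case constants are large, and it has not been tested numerically.
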